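# Optimal Superlinear Convergence of Secant Methods for Almost Every Linear Perturbation of a Nonsmooth Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)-v^Tx$, where $f$ is an arbitrary closed proper convex function on $\mathbb R^n$, through evaluations of the Moreau-Yosida regularization with a fixed parameter. No semismoothness, growth, or nondegeneracy condition is assumed. For almost every $v$ for which a solution exists, the ordinary BFGS method, with a Wolfe line search and exact evaluations, converges R-superlinearly from every starting point. It reaches accuracy $\varepsilon$ within $(\max\{n,2\}+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations. A randomized secant method with inexact evaluations lowers the constant to $2$ in every dimension, with probability one. No method that uses only local information, second derivatives included, can guarantee a constant below $2$. All bounds are asymptotic as $\varepsilon\to0$ with $f$ and $v$ fixed.

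## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed, proper, and convex. We are concerned with the family of problems

$$\min_{x\in\mathbb R^n}\ f(x)-v^Tx,\qquad v\in\mathbb R^n. \tag{1}$$

For a fixed $\lambda>0$, the Moreau-Yosida regularization of (1) is

$$F_v(x)=\min_{z\in\mathbb R^n}\Big\{f(z)-v^Tz+\frac1{2\lambda}\|z-x\|^2\Big\}. \tag{2}$$

Solving (2) at one point $x$, exactly or approximately, is called an *evaluation*.

**Proposition 1** (see [1, 2]). *The function $F_v$ is finite and convex, and its minimizers are the solutions of (1). If $p(x)$ solves (2), then $g_v(x):=\nabla F_v(x)=(x-p(x))/\lambda$, and $g_v$ is Lipschitz with constant $1/\lambda$. If $p^a$ attains the minimum in (2) to within $\lambda\delta^2/2$, then $g^a(x,\delta):=(x-p^a)/\lambda$ satisfies $\|g^a(x,\delta)-g_v(x)\|\le\delta$.*

Completing the square in (2) gives

$$g_v(x)=g_0(x+\lambda v)-v. \tag{3}$$

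The purpose of the regularization is to make fast smooth methods available for nonsmooth problems. Hu [3] applied to it the multivariate spectral gradient method of [4], a secant method with diagonal matrices, and proved global convergence without a rate.

The known superlinear rates need more than convexity. Generalized Newton methods need semismoothness and BD-regularity of $g_v$ at the solution [2]. BFGS-type methods need a positive definite Jacobian and a further smoothness condition there [5–7]. Other results use composite structure [8], sharpness with semismoothness [9], or an error bound with smoothness on an active manifold [10]. For smooth problems, the classical BFGS theory [11, 12] has been refined to errors of the form $(C/k)^{k/2}$ under Lipschitz-type conditions on the Hessian [13, 14]. An [15] recently obtained superlinear convergence of a BFGS scheme when the Hessian has a square-Dini modulus of continuity.

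Such conditions can fail for every $v$. Take $n=1$ and $g_0(x)=\lambda^{-1}\int_0^x\mathbf 1_E$, where both $E$ and its complement have positive measure in every interval. This $g_0$ is nowhere semismooth, nowhere BD-regular, and nowhere strictly differentiable. It does arise from some $f$, because every convex function with a $1/\lambda$-Lipschitz gradient is a regularization. Moreover, the worst case requires a multiple of $\ln(1/\varepsilon)$ evaluations, even for smooth strongly convex functions in a fixed dimension [16].

We ask what convexity alone guarantees when a null set of vectors $v$ is discarded. This viewpoint comes from the study of generic convex problems [17] and from smoothed analysis [18]. It is a standard consequence of Rademacher's theorem that, for almost every $v$, the map $g_v$ has a nonsingular derivative at the solution. That fact gives no rate, and it is too weak for the classical BFGS theory. We use the following quantitative form of Rademacher's theorem, in which $\operatorname{avg}$ denotes a mean value.

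**Proposition 2** (Dorronsoro [19]; see also [20]). *Let $1\le q<\infty$, with $q<2n/(n-2)$ if $n\ge3$. For $G\in W^{1,2}(\mathbb R^n)$ put*

$$\Omega_q(x,r)=\inf_{A\ \mathrm{affine}}\frac1r\Big(\operatorname*{avg}_{\|z-x\|\le r}|G(z)-A(z)|^q\Big)^{1/q}.$$

*Then $\int_{\mathbb R^n}\int_0^\infty\Omega_q(x,r)^2\,\frac{dr}{r}\,dx\le C(n,q)\|\nabla G\|_{L^2}^2$.*

Write $\nu=\max\{n,2\}$ and $\Lambda(\varepsilon)=\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. Our main result is the following.

**Theorem 3.** *For every closed proper convex $f$ there is a null set $\mathcal N\subset\mathbb R^n$ such that, if $v\notin\mathcal N$ and (1) has a solution, then the solution $x^*$ is unique and (i) and (ii) hold.*

*(i) The BFGS method with exact evaluations (Algorithm 4), started from any point and any symmetric positive definite matrix, either stops at $x^*$ or satisfies $\|x_k-x^*\|\le k^{-(1/\nu-o(1))k}$. It comes within distance $\varepsilon$ of $x^*$ after at most $(\nu+o(1))\Lambda(\varepsilon)$ evaluations, line searches included.*

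*(ii) With probability one, a randomized secant method with inexact evaluations (Algorithm 5) comes within distance $\varepsilon$ of $x^*$ after at most $(2+o(1))\Lambda(\varepsilon)$ evaluations.*

*(iii) Conversely, for every deterministic or randomized method that uses only local information about $F_v$, there is a strongly convex $f$ with Lipschitz gradient on which, for almost every $v$ and with probability one, the method needs at least $(2-o(1))\Lambda(\varepsilon)$ evaluations.*

Thus the best guarantee valid for every $f$ and almost every $v$ is exactly $(2+o(1))\Lambda(\varepsilon)$. BFGS attains it for $n\le2$, and attains its order for every fixed $n$. Newton's method cannot improve on it. By (3), part (i) also covers BFGS applied directly to $\Phi(x)-v^Tx$, for any convex $\Phi$ with Lipschitz gradient.

The $o(1)$ terms may depend on $f$, $v$, and the run. The theorem makes no claim about a prescribed vector such as $v=0$, and it does not count the work inside an evaluation.

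Section 2 states the algorithms. Section 3 proves parts (i) and (ii), Section 4 proves part (iii), and Section 5 concludes.

## 2. Algorithms

We fix $v$ and write $F=F_v$, $g=g_v$, and $g_k=g(x_k)$. The first algorithm is the usual BFGS method with the bracketing line search described in [21].

**Algorithm 4.** Choose $x_0$, a symmetric $B_0\succ0$, and $0<\sigma_1<\sigma_2<1$ with $\sigma_1<1/2$. Set $k=0$.

*Step 1.* If $g_k=0$, stop. Otherwise put $d_k=-B_k^{-1}g_k$.

*Step 2.* Starting from $\alpha=1$, $a=0$, $b=\infty$, test the conditions

$$F(x_k+\alpha d_k)\le F(x_k)+\sigma_1\alpha g_k^Td_k,\qquad g(x_k+\alpha d_k)^Td_k\ge\sigma_2g_k^Td_k. \tag{4}$$

If the first fails, set $b=\alpha$. If only the second fails, set $a=\alpha$. Repeat with $\alpha=2a$ if $b=\infty$ and $\alpha=(a+b)/2$ otherwise, until both hold.

*Step 3.* Put $s_k=\alpha d_k$, $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$, and $B_{k+1}=\mathcal B_k(B_k)$, where

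$$\mathcal B_k(X)=X-\frac{Xs_ks_k^TX}{s_k^TXs_k}+\frac{y_ky_k^T}{y_k^Ts_k}.$$

Increase $k$ by one and return to Step 1.

The second algorithm uses only the approximate gradients of Proposition 1. Each $\xi_i$ is drawn when needed, uniformly from the unit ball and independently of the past. The unit coordinate vectors are $e_1,\dots,e_n$.

**Algorithm 5.** Choose $x\in\mathbb R^n$ and set $m=3$.

*Step 1.* Put $\delta=2^{-m-2}$. While $\|g^a(x,\delta)\|>3\delta$, replace $x$ by $x-\lambda g^a(x,\delta)$.

*Step 2.* Put
$$\ell=\lceil\log_2m\rceil,\qquad h=\max\{1,\lfloor\ell/2-6\log_2\ell\rfloor\},\qquad R_i=\ell\,2^{-m-ih}.$$
Let $z_0=x$ and $w_0=z_0+R_0\xi_0$. Form the matrix $A$ with columns
$$Ae_l=\big[g^a(w_0+R_0e_l,R_1/\ell)-g^a(w_0,R_1/\ell)\big]/R_0.$$
If $A$ is singular, go to Step 5.

*Step 3.* For $i=0,\dots,\ell-1$, let $w_i=z_i+R_i\xi_i$ and $z_{i+1}=w_i-A^{-1}g^a(w_i,R_{i+1}/\ell)$.

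*Step 4.* Put $m'=m+(\ell-1)h$ and $\delta'=2^{-m'-2}$. If $\|g^a(z_\ell,\delta')\|\le3\delta'$, set $x=z_\ell$ and $m=m'$, and return to Step 1.

*Step 5.* Increase $m$ by one and return to Step 1.

*Remarks.* (i) Neither algorithm needs any constant associated with $f$. The parameters of Algorithm 5 are chosen to determine the optimal asymptotic constant, and we do not claim that they are efficient in practice.

(ii) If $f$ is separable, $A$ may be replaced by the multivariate spectral matrix $\operatorname{diag}(y^i/s^i)$ of [3, 4]. Here $s=R_0n^{-1/2}(1,\dots,1)^T$, and $y$ is the difference of the approximate gradients at $w_0+s$ and $w_0$. The matrices $J_j$ of Lemma 6 are then diagonal, and the proof of Theorem 10 applies unchanged. The function in Section 4 is separable, so this version, which stores $O(n)$ numbers, is optimal on separable problems.

## 3. Global and Superlinear Convergence

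The letter $C$ denotes positive constants that do not depend on the iteration or scale index.

**Assumption A.** $F$ is convex with Lipschitz gradient $g$. There is a point $x^*$ with $g(x^*)=0$ at which $g$ is differentiable, with symmetric positive definite Jacobian $J$.

Under this assumption $x^*$ is the only minimizer and the level sets of $F$ are bounded. Convexity also gives

$$\|g(x)\|\ge\frac{F(x)-F(x^*)}{\|x-x^*\|}\ge C^{-1}\min\{1,\|x-x^*\|\}. \tag{5}$$

We measure the nonlinearity of $g$ at scale $2^{-j}$, $j\ge0$, by

$$\beta_j=\min_{S=S^T}\ \max_{\|z\|\le2^{-j}}2^j\|g(x^*+z)-Sz\|. \tag{6}$$

It is essential that the matrix $S$ may change with the scale.

**Lemma 6.** *There is a null set $\mathcal N$ such that, if $v\notin\mathcal N$ and (1) has a solution, then Assumption A holds and*

*(i) there are symmetric matrices $J_j\to J$ and numbers $b_j$ with $\sum_jb_j^2<\infty$ such that*

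$$\|J_{j+1}-J_j\|\le b_j,\qquad \operatorname*{avg}_{\|z\|\le2^{-j}}\|g(x^*+z)-J_jz\|\le2^{-j}b_j; \tag{7}$$

*(ii) $\sum_j\beta_j^p<\infty$ for every $p>\nu$.*

*Proof.* Apply Proposition 2 to the components of $g_0$ multiplied by smooth cutoff functions. Since $\Omega_q(x,r)\le C\Omega_q(x,r')$ for $r\le r'\le2r$, almost every $x$ satisfies $\sum_j\Omega_q(x,2^{-j})^2<\infty$ for all components and all admissible rational $q$. Let $X$ be the set of such points at which $g_0$ has a nonsingular derivative. By Rademacher's theorem and the area formula, $\mathcal N=g_0(\mathbb R^n\setminus X)$ is null.

Let $v\notin\mathcal N$ and let $x^*$ solve (1). By (3), $x^*+\lambda v\in X$. Put $G_j(z)=2^jg(x^*+2^{-j}z)$ on the unit ball, and let $\|\cdot\|_q$ be the $L^q$ norm on that ball. Fix a smooth even probability density $\phi$ supported in the ball, and define

$$(\Pi G)(z)=\int\phi\,G-\Big(\int G\,\nabla\phi^T\Big)z.$$

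The operator $\Pi$ is a projection onto affine maps and is bounded on $L^q$. Write $\Pi G_j=a_j+J_jz$. Then $\pi_j=\|G_j-\Pi G_j\|_q$ is at most a constant times the distance from $G_j$ to the affine maps, so $\sum_j\pi_j^2<\infty$.

Integration by parts shows that $J_j$ is an average of Hessians of $F$, so it is symmetric with $0\preceq J_j\preceq I/\lambda$. Since $G_j\to Jz$ uniformly, where $J=\nabla g(x^*)$, we have $J_j\to J$. As $J$ is nonsingular, Assumption A follows.

The identity $G_{j+1}(z)=2G_j(z/2)$ gives $\|G_{j+1}-2a_j-J_jz\|_q\le C\pi_j$. Applying $\Pi$, we obtain
$$\|a_{j+1}-2a_j\|+\|J_{j+1}-J_j\|\le C\pi_j.$$
The $a_j$ are bounded, so $\|a_j\|\le C\sum_{i\ge j}2^{j-i}\pi_i$, and this sequence is square summable. Hence $\|G_j-J_jz\|_q$ is square summable, which proves (i).

Finally, let $t_j\ge\beta_j$ be the maximum of $\|G_j(z)-J_jz\|$ on the unit ball. This function is $2/\lambda$-Lipschitz and vanishes at $0$, so it is at least $t_j/2$ on a set of measure at least $t_j^n/C$. Therefore $t_j^{1+n/q}\le C\|G_j-J_jz\|_q$ and $\sum_j\beta_j^{2+2n/q}<\infty$. The infimum of $2+2n/q$ over the admissible $q$ is $\nu$. ∎

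We now analyze an infinite run of Algorithm 4 under Assumption A. Put

$$r_k=\sqrt{2(F(x_k)-F(x^*))},\qquad \theta_k=r_{k+1}/r_k<1,\qquad \Theta_K=\sum_{k<K}\theta_k.$$

The algorithm is invariant under affine changes of variables. Such a change replaces $\beta_j$ by a number at most $C\beta_{j-j_0}$ for $j\ge j_0$, with $j_0$ fixed. Until the end of the proof of Theorem 9 we may therefore assume that $x^*=0$, $F(0)=0$, and $J=I$.

Then $\|x\|$, $\|g(x)\|$, and $\sqrt{2F(x)}$ are comparable on the initial level set, and their ratios tend to $1$ as $x\to0$. Let $L$ be a Lipschitz constant of $g$, and put

$$u_k=\frac{s_k}{\|s_k\|},\qquad \hat y_k=\frac{y_k}{\|s_k\|},\qquad c_k=-\frac{g_k^Tu_k}{\|g_k\|},\qquad t_k=\frac{\|B_ku_k\|^2}{u_k^TB_ku_k},$$

$$D_k=(t_k-1-\ln t_k)-\ln c_k\ge0.$$

Note that $\|B_ku_k\|=t_kc_k$ and $u_k^TB_ku_k=t_kc_k^2$. Convexity gives $\|y_k\|^2\le Ly_k^Ts_k$. The second condition in (4) gives $L\|s_k\|^2\ge y_k^Ts_k\ge(1-\sigma_2)c_k\|g_k\|\|s_k\|$. Together with $\|s_k\|\le\|x_k\|+\|x_{k+1}\|$, these yield

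$$C^{-1}c_kr_k\le\|s_k\|\le Cr_k,\qquad \hat y_k^Tu_k\ge C^{-1}c_k,\qquad \|\hat y_k\|^2\le L\hat y_k^Tu_k. \tag{8}$$

We also use the standard identity

$$\det\mathcal B_k(X)=\det X\cdot\frac{y_k^Ts_k}{s_k^TXs_k}. \tag{9}$$

A step much shorter than $r_k$ may meet curvature unrelated to $J$. The next lemma controls such steps by means of the potential function of Byrd and Nocedal [12]. Given $\eta>0$, call $k$ *good* if $\|B_ku_k-u_k\|\le\eta$ and *bad* otherwise, and put

$$W_K=\sum_{k<K,\ k\text{ bad}}(1+D_k).$$

**Lemma 7.** *Under Assumption A, every line search terminates and $x_k\to0$. If $\eta$ is small enough, then*

*(i) for all large good $k$, the trial $\alpha=1$ is accepted, $\theta_k\le1/2$, and $c_k\ge1/2$;*

*(ii) for every $\tau>0$ there is $C_\tau$ such that $W_K\le C_\tau+\tau\Theta_K$ for all $K$;*

*(iii) the first $K$ iterations use $K+o(K)$ evaluations.*

*Proof.* The quantities $u_k$, $c_k$, $t_k$ depend only on the direction $d_k$. By convexity, the first condition in (4) holds exactly on an interval $[0,\alpha_+]$ and the second exactly on an interval $[\alpha_-,\infty)$. The derivative of $F(x_k+\alpha d_k)$ equals $\sigma_2g_k^Td_k$ at $\alpha_-$ and is at least $\sigma_1g_k^Td_k$ at $\alpha_+$. Also $\alpha_+\|d_k\|\le C\|g_k\|$. Hence

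$$\alpha_+-\alpha_-\ge(\sigma_2-\sigma_1)t_kc_k^2/L,\qquad \alpha_+\le Ct_k.$$

The bracket $[a,b]$ always contains $[\alpha_-,\alpha_+]$. Counting doublings and then bisections, we see that the search ends after at most $C(1+|\ln t_k|-\ln c_k)\le C(1+D_k)$ trials.

Let $\psi_k=\operatorname{tr}B_k-\ln\det B_k>0$, and let $Q_k(z)=\|z\|^2/z^Tu_k-\ln z^Tu_k$ for $z^Tu_k>0$. The update formula and (9) give

$$\psi_{k+1}-\psi_k=Q_k(\hat y_k)-Q_k(B_ku_k)=\big[Q_k(\hat y_k)-1+\ln c_k\big]-D_k. \tag{10}$$

By (8), the term in square brackets is at most a constant $C_0>0$. Thus $D_k\le C_0+1$ infinitely often. At these indices $c_k$ is bounded away from zero, so (4) and (8) show that $F$ decreases by a fixed factor. Hence $x_k\to0$.

It follows that $y_k=s_k+o(r_k)$. By (8),

$$\hat y_k-u_k\to0\quad\text{along any indices at which }c_k\text{ is bounded away from }0. \tag{11}$$

(i) For good $k$ we have $\|g_k+d_k\|\le\eta\|d_k\|$. For large good $k$ this gives $x_k+d_k=O(\eta r_k)$, with an absolute constant. Therefore

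$$F(x_k+d_k)=O(\eta^2r_k^2),\qquad g(x_k+d_k)^Td_k=O(\eta r_k^2),\qquad g_k^Td_k=-(1+O(\eta))r_k^2.$$

Since $F(x_k)=r_k^2/2$ and $\sigma_1<1/2$, all the assertions hold if $\eta$ is small. We fix such an $\eta$.

(ii) We have $\|B_ku_k-u_k\|^2=t_k^2c_k^2-2t_kc_k^2+1$, which tends to zero as $D_k\to0$. Thus $D_k$ is bounded away from zero at bad indices.

For large bad $k$ we claim that $\psi_{k+1}-\psi_k\le-D_k/2$. If $D_k\ge2C_0$, this follows from (10). Otherwise $c_k\ge e^{-2C_0}$, and by (11) the term in square brackets is at most $o(1)$, which again gives the claim.

For large good $k$ we have $y_k-B_ks_k=g_{k+1}$. The function $Q_k$ is convex and $\nabla Q_k(u_k)=0$. Hence (11) gives

$$\psi_{k+1}-\psi_k\le\nabla Q_k(\hat y_k)^T(\hat y_k-B_ku_k)\le o(1)\frac{\|g_{k+1}\|}{\|s_k\|}=o(\theta_k).$$

Summing the two estimates and using $\psi_K>0$ proves (ii).

(iii) The number of evaluations is at most $K+C(1+W_K)$. Since $\Theta_K\le K$, part (ii) gives $W_K=o(K)$. ∎

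The potential $\psi_k$ naturally controls the squares $\theta_k^2$. The optimal exponent requires control of the $\theta_k$ themselves, against a reference matrix that drifts with the scale. We obtain it by enclosing $B_k$ between two auxiliary BFGS sequences. The construction builds on the monotonicity of BFGS eigenvalues observed by Fletcher [22], and on the determinant potential and rescaling step of Rodomanov and Nesterov [13, 23]. Here the rescaling occurs only in the proof.

For positive definite matrices let
$$\rho(X,Y)=\min\{t\ge0:e^{-t}X\preceq Y\preceq e^tX\}.$$
This is a metric.

**Lemma 8.** *For $k\ge k_0$, let $A_k$ be symmetric positive definite with $A_ks_k=y_k$. There are numbers $\omega_k\ge0$ such that, for all $K>k_0$,*

$$\sum_{k=k_0}^{K-1}\omega_k\le2n\Big[\rho(A_{k_0},B_{k_0})+\sum_{k=k_0}^{K-2}\rho(A_k,A_{k+1})\Big]. \tag{12}$$

*Moreover, whenever $\frac12I\preceq A_k\preceq2I$ and $\omega:=\max\{\omega_k,\omega_{k+1}\}\le1/16$,*

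$$|u_{k+1}^T(A_k-B_k)u_k|\le40\,\omega. \tag{13}$$

*Proof.* For $X\succ0$ and every vector $w$,

$$w^T\mathcal B_k(X)w=\min_{\tau\in\mathbb R}(w-\tau u_k)^TX(w-\tau u_k)+\frac{(y_k^Tw)^2}{y_k^Ts_k}. \tag{14}$$

Thus $\mathcal B_k$ preserves the order $\preceq$. Also $\mathcal B_k(A_k)=A_k$.

Put $t=\rho(A_{k_0},B_{k_0})$ and $\delta_k=\rho(A_k,A_{k+1})$. Define

$$U_{k_0}=e^tA_{k_0},\quad V_{k_0}=e^{-t}A_{k_0},\quad U_{k+1}=e^{\delta_k}\mathcal B_k(U_k),\quad V_{k+1}=e^{-\delta_k}\mathcal B_k(V_k).$$

By induction, $V_k\preceq A_k\preceq U_k$ and $V_k\preceq B_k\preceq U_k$. Let

$$\omega_k=\ln\frac{u_k^TU_ku_k}{u_k^TV_ku_k}\ge0.$$

The quantity $\ln\det U_k-\ln\det V_k$ starts at $2nt$. By (9), applying $\mathcal B_k$ to both matrices lowers it by $\omega_k$ and leaves it nonnegative. The rescaling then raises it by $2n\delta_k$. This proves (12).

For (13), write $u=u_k$, $w=u_{k+1}$, $M=U_k-V_k\succeq0$, and $\|z\|_M^2=z^TMz$. We use the fact that $|w^TXu|\le\|w\|_M\|u\|_M$ for every symmetric $X$ with $-M\preceq X\preceq M$. First,

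$$\|u\|_M^2=(e^{\omega_k}-1)u^TV_ku\le4\omega.$$

For $X=U_k$, the minimum in (14) is attained at $\tau=u^TU_kw/u^TU_ku$. Using the same $\tau$ for $X=V_k$ gives

$$\|w-\tau u\|_M^2\le w^T\big(\mathcal B_k(U_k)-\mathcal B_k(V_k)\big)w\le w^T(U_{k+1}-V_{k+1})w\le4\omega,$$

where the last step uses $V_{k+1}\preceq A_k\preceq2I$. Since $0\preceq U_k-A_k\preceq M$, we have $|\tau|\le2(2+\|u\|_M\|w\|_M)$. Consequently

$$\|w\|_M\le2\sqrt\omega+|\tau|\,\|u\|_M\le10\sqrt\omega+8\omega\|w\|_M,$$

so $\|w\|_M\le20\sqrt\omega$. As $-M\preceq A_k-B_k\preceq M$, inequality (13) follows. ∎

**Theorem 9.** *Under Assumption A, Algorithm 4 either stops at $x^*$ or satisfies*

$$\sum_{k<K}\frac{r_{k+1}}{r_k}\le C\Big(1+\sum_{0\le j\le\log_2(1/r_K)}\beta_j\Big)\qquad\text{for all }K. \tag{15}$$

*In the latter case, if $\sum_j\beta_j^p<\infty$ for some $p\ge1$, then $\|x_k-x^*\|\le k^{-(1/p-o(1))k}$.*

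*Proof.* Let $S_j$ attain the minimum in (6). Then $\beta_j\to0$, $S_j\to I$, and $\|S_j-S_{j+1}\|\le2\beta_j+\beta_{j+1}$. Let $j(k)$ be the largest integer with $2^{-j(k)}\ge2r_k$. We consider only $k\ge k_0$, with $k_0$ large. Then $x_k$ and $x_{k+1}$ lie in the ball of radius $2^{-j(k)}<4r_k$. The sequence $j(k)$ is nondecreasing, and $j(k+1)>j(k)$ when $k$ is good.

For good $k$, put $z=\hat y_k-S_{j(k)}u_k$ and

$$A_k=S_{j(k)}+zu_k^T+u_kz^T-(z^Tu_k)u_ku_k^T.$$

Then $A_ks_k=y_k$. By (6), (8), and $c_k\ge1/2$, we have $\|z\|\le C\beta_{j(k)}$. Thus $\frac12I\preceq A_k\preceq2I$ and $\rho(A_k,S_{j(k)})\le C\beta_{j(k)}$.

For bad $k$, put $A_k=\mathcal B_k(I)$, so that again $A_ks_k=y_k$. By (8) and (9), its trace is at most $n-1+L$ and its determinant is at least $c_k/C$. Its eigenvalues therefore lie in $[c_k/C,C]$, and $\rho(A_k,S_{j(k)})\le C(1+D_k)$.

Let $\Sigma_K$ denote the sum of the $\beta_j$ in (15). Distinct good indices have distinct values $j(k)$, so the triangle inequality and (12) give

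$$\sum_{k=k_0}^{K-1}\omega_k\le C(1+W_K+\Sigma_K). \tag{16}$$

Suppose that $k$ and $k+1$ are both good. Then $g_{k+1}=y_k-B_ks_k=(A_k-B_k)s_k$, and hence

$$\tfrac12\|g_{k+1}\|\le|u_{k+1}^Tg_{k+1}|=|u_{k+1}^T(A_k-B_k)u_k|\,\|s_k\|.$$

If $\max\{\omega_k,\omega_{k+1}\}\le1/16$, then (13) gives $\theta_k\le C(\omega_k+\omega_{k+1})$. Otherwise the same bound follows from $\theta_k<1$.

We use this bound for $k_0\le k\le K-2$. At most $C+2W_K$ indices below $K$ remain, and each contributes less than one to $\Theta_K$. By (16),
$$\Theta_K\le C(1+W_K+\Sigma_K).$$
Lemma 7(ii) with $\tau=1/(2C)$ absorbs $W_K$ into the left side. This proves (15).

For the last assertion, fix a large $K$. If $r_K\le K^{-K}$, there is nothing to prove. Otherwise Hölder's inequality and (15) give $\Theta_K\le C(K\ln K)^{1-1/p}$. The arithmetic-geometric mean inequality then yields

$$r_K\le r_0(\Theta_K/K)^K\le r_0\big(CK^{-1/p}\ln K\big)^K.$$

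Since $\|x_K-x^*\|\le Cr_K$, the proof is complete. ∎

Theorem 3(i) follows from Lemma 6(ii), Lemma 7(iii), and Theorem 9 by letting $p\downarrow\nu$.

*Remark.* Theorem 9 also applies to smooth problems. If Assumption A holds and the Hessian is Hölder continuous near $x^*$, then $\sum_j\beta_j<\infty$. Hence $\sum_k\|x_{k+1}-x^*\|/\|x_k-x^*\|<\infty$ and $\|x_k-x^*\|\le(C/k)^k$. The exponent is twice that in [13, 14], although those papers give explicit constants and we do not.

The dimension entered the exponent only when mean errors were converted to maximum errors in Lemma 6. Random evaluation points avoid this loss.

**Theorem 10.** *Suppose that Assumption A and the conclusion of Lemma 6(i) hold. With probability one, Algorithm 5 comes within distance $\varepsilon$ of $x^*$ after at most $(2+o(1))\Lambda(\varepsilon)$ evaluations.*

*Proof.* Translate so that $x^*=0$. Call one pass through the algorithm a *cycle at level $m$*, and say that it *fails* if it reaches Step 5.

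Each replacement in Step 1 lowers $F$ by at least $\lambda g^Tg^a-\frac\lambda2\|g^a\|^2\ge\frac32\lambda\delta^2$. Thus Step 1 terminates, with $\|g(x)\|\le2^{-m}$. In every cycle after the first it begins with $\|g(x)\|\le2^{1-m}$. For large $m$, (5) then gives $F(x)-F(0)\le C4^{-m}$, so Step 1 uses $O(1)$ evaluations. A cycle therefore costs at most $\ell+O(1)$ evaluations.

We next bound the probability of failure at a large level $m$. By (5), $\|z_0\|\le C2^{-m}\le R_0$. Put $\Gamma_m=\sum_{|j-m|\le\ell^2}b_j$.

Suppose that $\|z_i\|\le R_i$ for some $i<\ell$. Let $w$ be $w_i$ or, if $i=0$, one of the points $w_0+R_0e_l$. Conditionally on the history before $\xi_i$ is drawn, $w$ is uniform in a ball of radius $R_i$ contained in $\{\|z\|\le3R_i\}$. Let $j$ be the largest integer with $2^{-j}\ge3R_i$. Then $|j-m|\le\ell^2$ and $\|J_j-J_m\|\le\Gamma_m$. By (7), the conditional mean of $\|g(w)-J_mw\|$ is at most $C\Gamma_mR_i$.

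Fix $\eta>0$ with $2\|J^{-1}\|(8\sqrt n+2)\eta\le1$. By Markov's inequality, the bound

$$\|g(w)-J_mw\|\le\eta R_{i+1} \tag{17}$$

is violated with conditional probability at most $C2^h\Gamma_m$. When (17) holds and $\ell\ge1/\eta$, the computed gradient at $w$ is within $2\eta R_{i+1}$ of $J_mw$.

If (17) holds at all the points of Step 2, then $\|A-J_m\|\le4\sqrt n\,\eta2^{-h}$. For large $m$ this gives $\|A^{-1}\|\le2\|J^{-1}\|$. If also $\|z_i\|\le R_i$ and (17) holds at $w_i$, then

$$z_{i+1}=A^{-1}\big[(A-J_m)w_i-\big(g^a(w_i,R_{i+1}/\ell)-J_mw_i\big)\big]$$

has norm at most $2\|J^{-1}\|(8\sqrt n+2)\eta R_{i+1}\le R_{i+1}$.

Considering the first violation of (17), we conclude that $\|z_\ell\|\le R_\ell$ except with probability at most $C\ell2^h\Gamma_m$. Since $R_\ell=\ell2^{-h}2^{-m'}=o(\delta')$, this bound on $z_\ell$ implies acceptance in Step 4.

Let $X_m=1$ if a cycle at level $m$ occurs and fails, and let $X_m=0$ otherwise. For large $m$ we have $2^h\le\sqrt{2m}\,\ell^{-6}$, so $\mathbb EX_m\le C\sqrt m\,\ell^{-5}\Gamma_m$. Each $b_j$ occurs in $O(\ln^2j)$ of the sums $\Gamma_m$, all with $m$ comparable to $j$. Therefore

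$$\sum_m\frac{\ln^2m}{m}\,\mathbb EX_m\le C+C\sum_{j\ge2}\frac{b_j}{\sqrt j\,\ln j}<\infty,$$

by the Cauchy-Schwarz inequality. Kronecker's lemma now gives, almost surely, $\sum_{m\le M}X_m\ln m=o(M/\ln M)$. Thus the failed cycles up to level $M$ cost $o(M/\ln M)$ evaluations.

A successful cycle costs $\ell+O(1)$ evaluations and raises the level by $(\frac12+o(1))\ell^2$. Its cost is thus $(2+o(1))\sum_{m\le i<m'}1/\log_2i$. Reaching a level of at least $M$ therefore costs at most $(2+o(1))M/\log_2M$ evaluations in all. By (5), it suffices to take $M=\lceil\log_2(C/\varepsilon)\rceil$. ∎

Together with Lemma 6, this proves Theorem 3(ii).

## 4. Lower Bound

A *local method* knows $n$, $\lambda$, and $v$, and may use a random seed. It produces query points $x_1,x_2,\dots$ and estimates $\hat x_1,\hat x_2,\dots$, which depend measurably on the data and the seed. The point $x_1$ does not depend on $f$. The only other restriction is that, for a fixed seed, $x_{k+1}$ and $\hat x_k$ do not change when $f$ is replaced by a function whose regularization agrees with $F_v$ near each of $x_1,\dots,x_k$. Such a method may use values, gradients, generalized Hessians, and unlimited computation.

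**Theorem 11.** *For every local method there is a separable function $f$, strongly convex with modulus $1/3$ and with $1$-Lipschitz gradient, such that for almost every $v$, with probability one, $\hat x_k\ne x^*$ for all $k$ and*

$$\|\hat x_k-x^*\|\ge k^{-(1/2+o(1))k}. \tag{18}$$

*Proof.* We construct a random $f$ and prove the assertion for almost every fixed $v$, almost surely in $f$ and the seed. Fubini's theorem then provides a deterministic $f$.

*Construction.* Define $\chi$ on $[0,1]$ by $\chi(0)=\chi'(0)=0$ and by $\chi''=1,-1,-1,1$ on the four successive half-open quarters. Then $\chi(1)=\chi'(1)=0$, $|\chi'|\le1/4$, and $\chi'\ge1/8$ on $[1/8,1/4)$. Put

$$\gamma_j=\frac1{\sqrt{j+9}\,\ln(j+9)},\qquad j\ge0,$$

so that $\gamma_j\le1/4$ and $\sum_j\gamma_j^2<\infty$.

To each interval $I=[i4^{-j},(i+1)4^{-j})$, with $i\in\mathbb Z$ and $j\ge0$, attach an independent variable $\zeta_I$ uniform on $[-1,1]$. Let $I_j(w)$ be the interval of length $4^{-j}$ that contains $w$, and let $\{\cdot\}$ denote the fractional part. Starting from $\mu_0=0$, define

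$$\kappa_j(w)=\gamma_j\big(1-\mu_j(w)^2\big),\qquad \mu_{j+1}(w)=\mu_j(w)+\kappa_j(w)\,\zeta_{I_j(w)}\,\chi''(\{4^jw\}),$$

$$\varphi(w)=w^2+\sum_{j\ge0}16^{-j}\kappa_j(w)\,\zeta_{I_j(w)}\,\chi(\{4^jw\}).$$

The function $\mu_j$ is constant on each of the intervals of length $4^{-j}$. For either sign,

$$1\pm\mu_{j+1}=(1\pm\mu_j)(1+Y_j^\pm),\qquad Y_j^\pm=\pm\gamma_j(1\mp\mu_j)\zeta_{I_j}\chi'',\qquad |Y_j^\pm|\le2\gamma_j\le\tfrac12.$$

Thus $|\mu_j|<1$. For fixed $w$, the series $\sum_jY_j^\pm$ are martingales bounded in $L^2$, so they converge almost surely. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

$$\inf_j\kappa_j(w)/\gamma_j>0\quad\text{almost surely}. \tag{19}$$

The partial sums of $\varphi$ have Lipschitz derivatives, and their second derivatives are $2+\mu_j\in(1,3)$ almost everywhere. They converge uniformly together with their first derivatives. Hence all difference quotients of $\varphi'$ lie in $[1,3]$. We take

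$$f(x)=\varphi^*(x^1)+\tfrac12\sum_{i\ge2}(x^i)^2,$$

where $\varphi^*$ is the convex conjugate. This function has the stated convexity and smoothness.

Only first coordinates matter, so we write the rest of the proof for $n=1$. By conjugacy,

$$F_v(x)=\max_w\Big\{(w-v)x-\varphi(w)-\frac\lambda2(w-v)^2\Big\}. \tag{20}$$

The maximizer solves $P(w)=x$, where $P(w)=\varphi'(w)+\lambda(w-v)$ is increasing and $(3+\lambda)$-Lipschitz. The solution of (1) is $x^*=\varphi'(v)=P(v)$.

*Marked levels.* Fix $v$, and abbreviate $I_j=I_j(v)$, $\zeta_j=\zeta_{I_j}$, $\mu_j=\mu_j(v)$, and $\kappa_j=\kappa_j(v)$. Call $j$ *marked* if it is even and $\{4^jv\}\in[1/8,1/4)$. This says that the corresponding base-16 digit of $v$ is $2$ or $3$. For almost every $v$ there are infinitely many marked levels. By the strong law of large numbers, for almost every $v$ the squared gaps between consecutive marked levels up to $M$ also have sum $O(M)$. We fix such a $v$.

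We have

$$x^*=2v+\sum_{i\ge0}4^{-i}\kappa_i\zeta_i\chi'(\{4^iv\}).$$

The number $\kappa_j$ depends only on $\zeta_0,\dots,\zeta_{j-1}$. For $i>j$, the recursion gives $|\partial\mu_i/\partial\zeta_j|\le2^{i-j-1}\kappa_j$, and hence $|\partial\kappa_i/\partial\zeta_j|\le2^{i-j-2}\kappa_j$. For marked $j$ it follows that

$$\frac{\partial x^*}{\partial\zeta_j}\ge4^{-j}\kappa_j\Big(\frac18-\frac1{16}\sum_{l\ge1}2^{-l}\Big)=\frac{4^{-j}\kappa_j}{16}. \tag{21}$$

*What the queries reveal.* Let $a_0$ be the first marked level. For $k\ge1$, let $a_k$ be the least marked $j>a_{k-1}$ with $x_k\notin P(\overline{I_j})$.

Changing the variables $\zeta_i$ with $i\ge j$ changes $\varphi$ and $\varphi'$ only in the interior of $I_j$. It therefore preserves the intervals $P(\overline{I_i})$ for $i\le j$. By (20), it also preserves $F_v$ outside $P(\overline{I_j})$. If $a_k=j$, then all of $x_1,\dots,x_k$ lie outside this closed interval. Induction over the queries shows that the event $\{a_k=j\}$, and on it the points $x_{k+1}$ and $\hat x_k$, do not depend on $\zeta_j$.

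Condition on everything except $\zeta_j$, apply (21), and sum over $j$. For $z=x_{k+1}$ and for $z=\hat x_k$ we obtain

$$\Pr\big\{|z-x^*|\le\tau4^{-a_k}\kappa_{a_k}\big\}\le16\tau\qquad(\tau>0). \tag{22}$$

In particular $z\ne x^*$ almost surely. By induction, every $a_k$ is almost surely finite.

*Progress per query.* Put

$$Z_k=\max\Big\{0,\ \log_4\frac{4^{-a_k}\kappa_{a_k}}{|x_{k+1}-x^*|}\Big\}.$$

By (22), $\mathbb EZ_k^2\le C$. Hence $\sum_{k\ge2}Z_k^2/(k\ln^{3/2}k)$ is almost surely finite, and the Cauchy-Schwarz inequality gives $\sum_{k<K}Z_k=O(K\ln^{3/4}K)$.

Let $a_k'\ge a_k$ be the marked level immediately before $a_{k+1}$. If $a_k'>a_k$, then both $x_{k+1}$ and $x^*$ lie in $P(\overline{I_{a_k'}})$, so $|x_{k+1}-x^*|\le(3+\lambda)4^{-a_k'}$. Thus in all cases

$$a_k'-a_k\le Z_k+\log_4\frac{3+\lambda}{\kappa_{a_k}}.$$

The differences $a_{k+1}-a_k'$ come from distinct gaps between marked levels. By the Cauchy-Schwarz inequality, their sum over $k<K$ is $O(\sqrt{Ka_K})$. Using (19) and the definition of $\gamma_j$, we get, almost surely,

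$$\frac{a_K}{K}\le\Big(\frac12+o(1)\Big)\log_4a_K+O(\ln^{3/4}K)+O\Big(\sqrt{a_K/K}\Big).$$

Writing $\log_4a_K=\log_4K+\log_4(a_K/K)$ and absorbing the terms sublinear in $a_K/K$ gives
$$a_K\le\big(\tfrac12+o(1)\big)K\log_4K.$$

Finally, (22) with $\tau=k^{-2}$ and the Borel-Cantelli lemma give $|\hat x_k-x^*|\ge k^{-2}4^{-a_k}\kappa_{a_k}$ for all large $k$. With (19) and the bound on $a_k$, this is (18). ∎

By (18), an error of at most $\varepsilon$ requires $k\ln k\ge(2-o(1))\ln(1/\varepsilon)$, that is, $k\ge(2-o(1))\Lambda(\varepsilon)$. This proves Theorem 3(iii).

## 5. Conclusions

For almost every solvable linear perturbation of any closed proper convex function, BFGS applied to the Moreau-Yosida regularization converges R-superlinearly, without semismoothness or BD-regularity. The optimal asymptotic number of evaluations in this setting is $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. Its leading constant depends on neither the dimension nor the conditioning, and second derivatives cannot reduce it.

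A randomized secant method with inexact evaluations attains this bound. Ordinary BFGS with exact evaluations attains it for $n\le2$ and is within a factor $n/2$ of it otherwise. We do not know whether that factor is necessary for BFGS when $n\ge3$.
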